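# Depth Does Not Replace Local Integrability in $L^p(K)$ Approximation with RBF Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Approximation by networks with arbitrarily many hidden layers is studied for activation functions that are not locally integrable. It is proved that for every nondecreasing $\Theta(t)=o(t)$ there is an activation $g$, polynomial on no interval and with $\Theta(|g|)$ locally integrable, whose networks of unrestricted depth and width approximate no nonconstant integrable function on a ball, even in measure. This covers RBF networks, their compositions through spaces of bounded dimension, and multilayer perceptrons. Thus local integrability is the exact threshold for universality on the Orlicz scale, and depth does not lower it.

**Keywords** RBF neural networks; deep networks; $L^p$-approximation for $0<p<1$; convergence in measure; system identification.

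**MR(2020) Subject Classification** 41A30; 41A65; 46E30; 68T07

## 1. Introduction

Which activation functions make neural networks universal, and how far can the architecture make up for a poor activation? For one hidden layer the first question has been studied by Leshno et al.[1], Chen and Chen[2], Pinkus[3] and many others. Nan et al.[4] proved that RBF networks are dense in $L^p(K)$, $1\le p<\infty$, whenever $g(\|x\|)\in L^p_{\rm loc}$ and $g$ is not an even polynomial. Nan and Long[5] used this to remove a temperedness assumption from system identification. The growth condition that remains is local integrability.

There are two reasons to expect that this condition can also be removed. First, approximation is easier when $0<p<1$. Filippov and Oswald[6] and Laugesen[7] gave very weak sufficient conditions for the translates and dilates of one function to span such an $L^p$. Second, the familiar failures of one hidden layer are repaired by further layers. This happens for nonlinear polynomial activations[8,9] and on unbounded domains[10,11]. We therefore ask: if a nonpolynomial activation belongs to $L^p_{\rm loc}$ only for $p<1$, does one obtain universality by connecting sufficiently many networks in series?

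Fix an integer $d\ge2$ and a Borel function $g:[0,\infty)\to\mathbb R$. A *network of depth $L\ge1$* on $\mathbb R^n$ is a function $f$ given by

$$v^0=x,\qquad v^l_i=g(\|A_{li}v^{l-1}-b_{li}\|)\quad(1\le l\le L,\ 1\le i\le N_l),\qquad f(x)=c_0+\sum_{i=1}^{N_L}c_iv^L_i, \tag{1}$$

where the matrices $A_{li}$ have at most $d$ rows when $l\ge2$. Let $\mathcal N_d(g)$ be the set of these networks, with no bound on depth, widths or weights. It contains:

- the RBF networks $\sum c_ig(\lambda_i\|x-b_i\|)$ in every dimension;
- all compositions of vector-valued RBF networks through spaces of dimension at most $d$;
- all multilayer perceptrons with activation $\sigma(t)=g(|t|)$.

We show that the answer is negative, however slightly local integrability is relaxed on the Orlicz scale. We know of no earlier nonpolynomial real activation for which networks of all depths fail to be dense in measure on a cube. The result does not cover connections that skip layers, and the activation depends on $d$.

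The activation is built in stages. Each stage multiplies the previous function by a factor that equals 1 off a small set but has mean zero, and then adds a small noise. The zero mean lets us replace a wide layer by a narrow one. The noise keeps the input of the next layer diffuse, which lets us treat any depth. We borrow three classical ideas: the Gaussian behaviour of lacunary sums[12], Lindeberg's replacement method, and random sparsification in the spirit of Maurey[13].

Section 2 contains one known lemma and four auxiliary ones. The main results are stated and proved in Section 3.

## 2. Lemmas

Norms of vectors are Euclidean, $\gamma$ is the standard Gaussian density, and "a.c." means having an absolutely continuous distribution.

**Lemma 2.1**[4] *Let $K\subset\mathbb R^n$ be compact and $g(\|x\|)\in L^1_{\rm loc}(\mathbb R^n)$. If $g$ is not a.e. equal to an even polynomial, then the functions $g(\lambda\|x-b\|)$, $\lambda>0$, $b\in\mathbb R^n$, span a dense subspace of $L^1(K)$.*

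Let $X_D$ consist of $0$ and the functions $e^{-Q^2}$, where $Q\ge0$ is a polynomial of degree at most 2 on $\mathbb R^D$.

**Lemma 2.2** *1) Every sequence in $X_D$ has a subsequence that either tends to $0$ a.e., or has the form $e^{-Q_\nu^2}$ with $Q_\nu$ converging coefficientwise.*

*2) If $P$ is a nontrivial linear combination of distinct nonconstant members of $X_D$, then $\nabla P\ne0$ a.e. In particular, $P(Z)$ is a.c. whenever $Z$ is.*

**Proof** 1) If the coefficient norms $\|Q_\nu\|$ tend to infinity, then $Q_\nu/\|Q_\nu\|$ converges along a subsequence to a nonzero polynomial, so $Q_\nu\to\infty$ a.e. The other cases are clear.

2) Let the members be $e^{-Q_i^2}$, $1\le i\le N$, and put $Q_0=0$. Restrict to a line on which $Q_1,\dots,Q_N$ are distinct and nonconstant. There $Q_i^2-Q_j^2=(Q_i-Q_j)(Q_i+Q_j)$ is nonconstant for $i\ne j$. Hence the ratio of any two of the functions $e^{-Q_i^2}$, $0\le i\le N$, tends to $0$ or $\infty$ at $+\infty$, and these functions are linearly independent. So $P$ is a nonconstant real analytic function. □

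A symmetric matrix $R$ with entries in $[0,1]$ is a *tree matrix* if $R_{ij}>t$ defines an equivalence relation for each $t\in[0,1)$. Its diagonal entries are then 1.

Let $\mathcal D\ni\gamma$ be a set of probability densities that is totally bounded in $L^1(\mathbb R^D)$, and put

$$\rho(\phi,\phi')=\sup_{\psi\in\mathcal D}\int|\phi-\phi'|\,\psi .$$

By total boundedness, a.e. convergence in $X_D$ implies convergence in $\rho$.

**Lemma 2.3** *For any $M\in\mathbb N$ and $\delta>0$ there is a smooth $\zeta:[0,1]\to\mathbb C$ with the following property. For every $\phi=(\phi_1,\dots,\phi_N)\in X_D^N$, $N\le M$, there are a set $I_0\subset\{1,\dots,N\}$ and a random vector $\Xi\in\mathbb C^N$ such that*

*1) $(\Xi_i)_{i\notin I_0}=G+\mathrm iG'$, where $G$, $G'$ and $(\Xi_i)_{i\in I_0}$ are independent, and $G,G'$ are centred Gaussian vectors whose common covariance $R$ is a tree matrix;*

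*2) $\phi_i$ is at $\rho$-distance less than $\delta$ from a constant if $i\in I_0$, and $\rho(\phi_i,\phi_j)<\delta$ if $R_{ij}>0$;*

*3) if $Z$ is independent of $\Xi$ and has a density in $\mathcal D$, and $F:[0,1]^N\times\mathbb C^N\to[-1,1]$ is 1-Lipschitz, then*

$$\big|\mathbb EF\big(\phi(Z),(\zeta(\phi_i(Z)))_i\big)-\mathbb EF(\phi(Z),\Xi)\big|\le\delta .$$

**Proof** We first claim that, for fixed $\eta,C>0$,

$$\mathbb EH\big(\phi(Z),(\omega\phi_i(Z))_{i\in I}\big)-\mathbb EH(\phi(Z),\theta)\to0\qquad(\omega\to\infty), \tag{2}$$

where $\theta$ is uniform on $(\mathbb R/2\pi\mathbb Z)^I$ and independent of $Z$. The convergence is uniform over

- all densities of $Z$ in $\mathcal D$;
- all $C$-Lipschitz $H:[0,1]^N\times(\mathbb R/2\pi\mathbb Z)^I\to[-1,1]$;
- all $\phi$ and $I$ such that the $\phi_i$, $i\in I$, are at distance at least $\eta$ from one another and from the constants.

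Take any sequence of such data with $\omega_\nu\to\infty$. After passing to a subsequence, $N$ and $I$ are fixed, $H_\nu\to H$ uniformly, the densities converge to $\psi$ in $L^1$, and $\phi^\nu\to\phi$ a.e. By Lemma 2.2, for $i\in I$ the last convergence holds in $C^2_{\rm loc}$, and the limits are distinct and nonconstant. By the Stone–Weierstrass theorem it suffices to treat $H=H_0(t)e^{\mathrm i\langle\mu,\theta\rangle}$ with $0\ne\mu\in\mathbb Z^I$. Put $P_\nu=\sum\mu_i\phi_i^\nu$ and $P=\sum\mu_i\phi_i$. We need

$$\int H_0(\phi)\,\psi\, e^{\mathrm i\omega_\nu P_\nu}\to0 .$$

By Lemma 2.2, the amplitude $H_0(\phi)\psi$ can be approximated in $L^1$ by smooth functions with compact support in $\{\nabla P\ne0\}$. For these, integration by parts gives $O(1/\omega_\nu)$. This proves (2).

Let $J>M^2$ be large, and put $\beta=\delta/(3J(M+1))$ and $\eta_1=\delta$. For $m=1,\dots,J$, choose $\omega_m>0$ so that the error in (2) is at most $\beta$ for $\eta=\eta_m$ and $C=M+1+\omega_1+\dots+\omega_{m-1}$. Then put $\eta_{m+1}=\min(\eta_m/2,\beta/\omega_m)$. Define

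$$\zeta(t)=\sqrt{2/J}\,\sum_{m=1}^Je^{\mathrm i\omega_mt}.$$

Given $\phi$, call $m$ *bad* if $[\eta_{m+1},\eta_m)$ contains one of the distances $\rho(\phi_i,\phi_j)$ or the distance from some $\phi_i$ to the constants. Otherwise call $m$ *good*. At most $M^2$ indices are bad. For good $m$, the condition $\rho(\phi_i,\phi_j)<\eta_{m+1}$ defines an equivalence relation $\sim_m$. Each class is either *inactive*, with all members within $\eta_{m+1}$ of constants, or *active*, with all members at distance at least $\eta_m$ from the constants. These partitions become finer as $m$ increases.

We change the terms of $\zeta(\phi_i(Z))$ in the order $m=J,\dots,1$, and record the change in $\mathbb EF$.

If $m$ is bad, delete the $m$-th terms. This costs at most $\sqrt{2M/J}$.

If $m$ is good, replace $\phi_i$ in the $m$-th term by a nearest constant when its class is inactive, and by a representative of the class when it is active. This costs at most $M\omega_m\eta_{m+1}\le M\beta$. Then replace the phases of the active classes by new independent uniform phases. Conditionally on the phases already introduced, (2) shows that this costs at most $\beta$.

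The total cost is at most $M^2\sqrt{2M/J}+\delta/3$, and the resulting vector $\Xi^*$ is independent of $Z$.

Let $I_0$ be the union of the inactive classes at the first good index. Since the partitions are nested, $(\Xi_i^*)_{i\in I_0}$ and $(\Xi_i^*)_{i\notin I_0}$ are independent. Let $J'$ be the number of good indices, and put

$$R_{ij}=\#\{m\text{ good}:i\sim_mj\}/J'\qquad(i,j\notin I_0).$$

This is a tree matrix, and 2) holds. The vector $(\Xi^*_i)_{i\notin I_0}$ is a sum of $J'$ independent centred vectors of norm at most $\sqrt{2M/J}$. Its real and imaginary parts are uncorrelated, and each has covariance $(J'/J)R$. By the central limit theorem for triangular arrays, replacing it by $G+\mathrm iG'$ costs $o(1)$ as $J\to\infty$, uniformly in $\phi$ and $F$. For large $J$ the total cost is at most $\delta$. □

**Lemma 2.4** *Let $G$ be a centred Gaussian vector whose covariance $R$ is a tree matrix. Let $\pi$ be smooth with bounded derivatives, $|\pi'|\le P$ and $\mathbb E\pi(G_i)=0$. For vectors $c_i$, put $\xi=\sum c_i\pi(G_i)$ and $W=\sum R_{ij}c_ic_j^{\mathsf T}$. Then*

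$$\mathbb E\xi=0,\qquad \mathbb E\xi\xi^{\mathsf T}\le P^2W,\qquad \mathbb E\|\xi\|^3\le3(P^2\operatorname{tr}W)^{3/2}.$$

**Proof** Write $G_i=B_i(1)$, where the Brownian motions $B_i,B_j$ coincide until time $R_{ij}$, and different classes move independently. Put $u(t,y)=\mathbb E\pi(y+\sqrt{1-t}\,G_1)$. By Itô's formula,

$$\pi(G_i)=\int_0^1u_y(t,B_i(t))\,\mathrm dB_i(t),\qquad |u_y|\le P .$$

Hence $\langle e,\xi\rangle$ is the final value of a continuous martingale whose quadratic variation is at most

$$P^2\int_0^1\sum_{I}\Big(\sum_{i\in I}\langle e,c_i\rangle\Big)^2\mathrm dt=P^2e^{\mathsf T}We=:w,$$

where $I$ runs over the classes of the relation $R_{ij}>t$. It is therefore a Brownian motion stopped no later than time $w$, so its second and fourth moments are at most $w$ and $3w^2$. Minkowski's inequality over the coordinates gives $(\mathbb E\|\xi\|^4)^{1/2}\le\sqrt3P^2\operatorname{tr}W$, which implies the last bound. □

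**Lemma 2.5** *Let $\xi_q$ be finitely many independent centred vectors with $\mathbb E\|\xi_q\|^2\le w_q$, $\mathbb E\|\xi_q\|^3\le3w_q^{3/2}$ and $\sum w_q\le B$. For $0<\kappa\le1$ there are random vectors $\xi'_q$ such that*

$$\mathbb E\sum_{\xi'_q\ne0}(1+\|\xi_q'\|)\le 2B/\kappa^2,\qquad \Big|\mathbb EF\Big(\sum\alpha_q\xi_q\Big)-\mathbb EF\Big(\sum\alpha_q\xi'_q\Big)\Big|\le\Lambda A^3B\kappa$$

*for all scalars $|\alpha_q|\le A$ and all $F\in C^3$ whose third derivative has norm at most $\Lambda$.*

**Proof** We may assume $w_q>0$. Let $\beta_q$ be independent Bernoulli variables with means $r_q=\min(1,w_q/\kappa^2)$, independent of the $\xi_q$, and put $\xi'_q=\beta_q\xi_q/\sqrt{r_q}$. The first expectation is at most $\sum(r_q+\sqrt{r_qw_q})\le B/\kappa^2+B/\kappa$.

If $r_q=1$, then $\xi'_q=\xi_q$. Otherwise the two vectors have the same mean and covariance, and both third absolute moments are at most $3\kappa w_q$. Replace the summands one at a time and apply Taylor's formula. □

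## 3. Main results and proofs

Put $C_e=[e,e+1]\times[0,1]^{n-1}$ for $e=0,1$.

**Theorem 3.1** *Suppose that $d\ge2$, $0<\varepsilon<1/3$, and $\Theta:[0,\infty)\to[0,\infty)$ is nondecreasing with $\Theta(t)/t\to0$ as $t\to\infty$. Then there is a Borel function $g:[0,\infty)\to\mathbb R$ such that*

*1) $\Theta(|g|)$ is integrable on bounded intervals, and there is no interval on which $g$ agrees a.e. with a polynomial;*

*2) for every $n$ and every network $f\in\mathcal N_d(g)$ on $\mathbb R^n$,*

$$\Big|\int_{C_0}e^{-f(x)^4}\mathrm dx-\int_{C_1}e^{-f(x)^4}\mathrm dx\Big|\le\varepsilon; \tag{3}$$

*3) an integrable function on a ball that is a limit in measure of networks in $\mathcal N_d(g)$ is a.e. constant. Moreover, $\mathcal N_d(g)$ is not dense in measure on any compact set of positive measure.*

*The same holds for every Borel function equal to $g$ a.e.*

With $\Theta(t)=t/\log(e+t)$, one activation satisfies $g(\|x\|)\in L^p_{\rm loc}(\mathbb R^n)$ for all $n$ and all $p<1$.

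**Proof** *Step 1. Construction.* Put $h(y)=e^{-\|y\|^4}$ on $\mathbb R^d$. A *layer* with profile $a:[0,1]\to\mathbb R$ is a map

$$\mathcal L(U)=b+\sum_{i=1}^Nc_i\,a(h(U_i)),\qquad U=(U_1,\dots,U_N)\in(\mathbb R^d)^N, \tag{4}$$

where $b$ and the $c_i$ lie in a Euclidean space. Its *size* is $\sum(1+\|c_i\|)$. We shall construct smooth profiles $a_0=0,a_1,\dots$ and integers $1=M_0<M_1<\cdots$. A *$k$-layer* is a layer with profile $a_k$ and size at most $M_k$.

A *chain of type* $(k_1,\dots,k_L)$, where $k_1>\dots>k_L\ge1$, is a composition $\mathcal C=\mathcal L_L\circ\dots\circ\mathcal L_1$ with values in $\mathbb R^d$, in which $\mathcal L_l$ is a $k_l$-layer. Let $\mathcal F_k$ consist of $h$ and the functions $h\circ\mathcal C$ with $k_1\le k$. Each $F\in\mathcal F_k$ has the form

$$F(U)=F^\circ(h(U_1),\dots,h(U_N)),\qquad N\le M_k.$$

These chains have at most $k$ layers of bounded size, and each derivative of $h$ is bounded. So, once $a_1,\dots,a_k$ and $M_1,\dots,M_k$ are known, we can choose $\Lambda_k\ge2^{k+2}$ that bounds the Lipschitz constants of all the $F^\circ$ and the first three derivatives of all $F\in\mathcal F_k$.

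We fix the following data at the outset. Put $\varepsilon_k=2^{-k}\varepsilon/20$ and $\tau_k=2^{-k}$. For $k\ge0$ choose $t_k\ge1$ with

$$\Theta(t)\le4^{-k}t+t_k\qquad(t\ge0), \tag{5}$$

and put $p_k=2^{-k}/t_k$. Choose a smooth $S_k\ge0$ supported in $[-p_k,p_k]$ with $\int S_k\gamma=1$. Put $\pi_k=1-S_k$ and $P_k=1+\|\pi_k'\|_\infty$. Thus $\pi_k$ has Gaussian mean zero.

Suppose that $a_{k-1},M_{k-1},\Lambda_{k-1}$ are known. Put

$$V_k=\Big(\frac{2\Lambda_{k-1}M_{k-1}}{\tau_{k+1}\varepsilon_{k+1}}\Big)^2,\qquad B_k=dM_{k-1}V_kP_{k+1}^2 .$$

In terms of an integer $M_k>M_{k-1}$, define

$$H_k=\sqrt{2\log(M_k/\varepsilon_k)},\qquad A_k=\|a_{k-1}\|_\infty\|\pi_k\|_\infty+2H_k,\qquad \kappa_k=\frac{\varepsilon_{k+1}}{\Lambda_{k-1}A_k^3B_k}.$$

Since $\kappa_k^{-2}=O(\log^3M_k)$, we can choose $M_k$ so large that

$$2B_k/\kappa_k^2\le\varepsilon_{k+1}M_k. \tag{6}$$

Let $\chi_k$ be smooth and Lipschitz, with $\chi_k(y)=y$ for $|y|\le H_k$ and $|\chi_k(y)|\le\min(|y|,2H_k)$.

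Put $D_k=dM_k$. Let $\mathcal D_k$ consist of the uniform densities on the cubes $C_0,C_1$ of $\mathbb R^{D_k}$, and the densities of all sums $Y+\Gamma$ in which $\Gamma$ is standard Gaussian, $Y$ is independent of $\Gamma$, and

$$\mathbb E\|Y\|^2\le D_kA_k^2P_{k+1}^2/\tau_{k+1}^2. \tag{7}$$

This family is tight and uniformly continuous under translation in $L^1$. By the Kolmogorov–Riesz criterion it is totally bounded.

Let $\zeta_k$ be given by Lemma 2.3 for $\mathcal D_k$, $M_k$ and a small $\delta_k$. Define

$$a_k=a_{k-1}\,\pi_k(\operatorname{Re}\zeta_k)+\tau_k\,\chi_k(\operatorname{Im}\zeta_k). \tag{8}$$

Then $|a_k|\le A_k$. We require $\delta_k$ to be less than $2^{-k}$ and less than the $L^1(\gamma)$-distance from $e^{-z_1^4}$ to the constants. Steps 2 and 3 contain finitely many errors written $O_k(\delta_k)$, whose implied constants depend only on data chosen before $\delta_k$. We also require each of these errors to be at most $\varepsilon_kp_k$.

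*Step 2. Replacing a layer by a random layer.* Let $\mathcal L$ be a $k$-layer as in (4), and let $\ell:\mathbb R^{D_k}\to(\mathbb R^d)^N$ be affine. Apply Lemma 2.3 to $\phi_i=h\circ\ell_i\in X_{D_k}$. Let $I_1,\dots,I_s$ be the classes of the relation $R_{ij}>0$, and pick $i_q\in I_q$. Define

$$\widetilde{\mathcal L}(U)=\tilde b+\sum_{q=1}^s\xi_q\,a_{k-1}(h(U_{i_q}))+\tau_k\sum_{i\notin I_0}c_iG_i',\qquad \xi_q=\sum_{i\in I_q}c_i\pi_k(G_i). \tag{9}$$

Here

$$\tilde b=b+\sum_{i\in I_0}c_i\big[a_{k-1}(\bar\phi_i)\pi_k(\operatorname{Re}\Xi_i)+\tau_k\chi_k(\operatorname{Im}\Xi_i)\big],$$

and $\bar\phi_i\in[0,1]$ is a constant within $\delta_k$ of $\phi_i$. The vectors $\tilde b,\xi_1,\dots,\xi_s,G'$ are independent, and we take them independent of the input. Their distribution depends only on $\mathcal L$ and $\ell$.

If $Z$ has a density in $\mathcal D_k$, and $F$ is $\Lambda_{k-1}$-Lipschitz with values in $[0,1]$, then

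$$\big|\mathbb EF(\mathcal L(\ell(Z)))-\mathbb EF(\widetilde{\mathcal L}(\ell(Z)))\big|\le2\varepsilon_k. \tag{10}$$

Indeed, replace $\zeta_k(\phi_i(Z))$ by $\Xi_i$, and then replace each $\phi_i$ by $\bar\phi_i$ or by $\phi_{i_q}$. By Lemma 2.3 these changes together cost $O_k(\delta_k)$. Removing $\chi_k$ for $i\notin I_0$ costs at most $M_ke^{-H_k^2/2}=\varepsilon_k$.

*Step 3. Convergence and integrability.* Let $Z$ be standard Gaussian, and evaluate all profiles and all $\zeta_k$ at $e^{-Z_1^4}$. Apply Lemma 2.3 with $N=1$. By the choice of $\delta_k$, the set $I_0$ is empty. For the event $E_k=\{|\operatorname{Re}\zeta_k|\le p_k\}$, a Lipschitz cutoff gives

$$\mathbb P(E_k)\le\mathbb P(|G_1|\le2p_k)+O_k(\delta_k)\le2p_k .$$

Similarly,

$$\mathbb E|\chi_k(\operatorname{Im}\zeta_k)|\le\mathbb E|G'_1|+O_k(\delta_k)\le1,\qquad \mathbb E\big[|a_{k-1}|S_k(\operatorname{Re}\zeta_k)\big]\le\mathbb E|a_{k-1}|+O_k(\delta_k).$$

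Thus $\mathbb E|a_k|\le2\mathbb E|a_{k-1}|+1$, and so $\mathbb E|a_k|\le2^k-1$. The sum $\Sigma=\sum_k\tau_k|\chi_k(\operatorname{Im}\zeta_k)|$ has mean at most 1, and almost surely only finitely many $E_k$ occur. By (8), $a_k$ converges a.e. on $[0,1]$. Let $a$ be any finite Borel version of the limit, and put

$$g(r)=a(e^{-r^4}).$$

Let $E_0$ be the whole probability space. If $E_k$ is the last event that occurs, then $|a|\le|a_k|+\Sigma$. Hence (5) gives

$$\mathbb E\,\Theta(|g(|Z_1|)|)\le\sum_{k\ge0}\big(4^{-k}2^k+2t_kp_k\big)<\infty .$$

This proves the integrability assertion in 1).

*Step 4. Absolute continuity.* We claim that $(a(\phi_i(Z)))_{i\le N}$ is a.c. whenever $Z$ is a.c. and $\phi_1,\dots,\phi_N\in X_D$ are distinct and nonconstant. It suffices to treat standard Gaussian $Z$.

Put $s_k^2=\sum_{j>k}\tau_j^2$. Let $\mu_k$ be the distribution of $(a_k(\phi_i(Z)))_i+s_k\Gamma$, with $\Gamma$ standard Gaussian and independent of $Z$. Each $\mu_k$ is a.c. Each $\phi_i(Z)$ is a.c. by Lemma 2.2, so $\mu_k$ converges weakly to the distribution in question.

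For a Borel set $E$, the function $F(y)=\mathbb P(y+s_k\Gamma\in E)$ has Lipschitz constant at most $1/s_k\le\Lambda_{k-1}$. For large $k$ we have $D\le D_k$ and $2N\le M_k$, so the proof of (10) applies with the $c_i$ equal to the coordinate vectors. Since $\delta_k\to0$, for large $k$ the set $I_0$ is empty and $R$ is the identity. Outside an event of probability at most $Np_k$, all $\pi_k(G_i)$ equal 1. Since $s_k^2+\tau_k^2=s_{k-1}^2$, we obtain

$$|\mu_k(E)-\mu_{k-1}(E)|\le2\varepsilon_k+Np_k$$

uniformly in $E$. So $\mu_k$ converges in total variation, and the claim follows.

*Step 5. An estimate for chains.* Let $x_e$ be uniform on $[e,e+1]$. For a map $f:\mathbb R\to\mathbb R^d$ put

$$\Delta(f)=|\mathbb Eh(f(x_0))-\mathbb Eh(f(x_1))|.$$

We allow $f$ to contain random layers, independent of one another and of $x_0,x_1$. By Fubini's theorem, a random ingredient that is independent of all the others can be *frozen* at a suitable value without decreasing $\Delta$.

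We claim that if $f$ is an affine map followed by a chain of type $(k_1,\dots,k_L)$, then

$$\Delta(f)\le10\sum_{l=1}^L\ \sum_{k=L-l+1}^{k_l}\varepsilon_k\le10\sum_{k\ge1}k\varepsilon_k=\varepsilon. \tag{11}$$

Fix $L$ and use induction on $\sum k_l$. Put $k_{L+1}=0$. Let $j$ be the least index with $k_j\ge k_{j+1}+2$. If there is none, the type is $(L,\dots,1)$ and we put $j=L$. In either case $k_1,\dots,k_j$ are consecutive integers.

*Forward pass.* For $l=1,\dots,j$, replace the $l$-th layer by (9), and freeze its $\tilde b$. The later layers, followed by $h$, form a function in $\mathcal F_{k_l-1}$. So (10) shows that $\Delta$ decreases by at most $4\varepsilon_{k_l}$, provided the following condition holds:

> For $e=0,1$, the input of the $l$-th layer has the form $\ell(Z_e)$, where $Z_e$ has a density in $\mathcal D_{k_l}$ and the affine map $\ell$ does not depend on $e$.

For $l=1$ this holds after adding unused uniform coordinates to $x_e$. Suppose now that $l<j$ and that the $l$-th layer has been replaced. Write $k_l=k+1$, so that $k_{l+1}=k$. Put

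$$W_q=\sum_{i,i'\in I_q}R_{ii'}c_ic_{i'}^{\mathsf T},\qquad W=\sum_qW_q .$$

These matrices do not depend on $e$. The output of the layer is distributed as

$$\tilde b+Y^*+\tau_{k+1}W^{1/2}\Gamma,\qquad Y^*=\sum_q\alpha_q\xi_q,$$

where $|\alpha_q|\le A_k$, the vector $(\alpha_q)$ is independent of $(\xi_q)$, and $\Gamma$ is standard Gaussian and independent of $Y^*$. Lemma 2.4 gives

$$\mathbb EY^*Y^{*\mathsf T}\le A_k^2P_{k+1}^2W.$$

Thus $Y^*$ lies in the range of $W$ almost surely. Using the pseudoinverse of $W^{1/2}$, write $Y^*=\tau_{k+1}W^{1/2}Y$. The output dimension is at most $D_k$, so $Y$ satisfies (7). The output is therefore distributed as $\tilde b+\tau_{k+1}W^{1/2}(Y+\Gamma)$. After adding unused Gaussian coordinates, this is the required condition for $l+1$.

If the type is $(L,\dots,1)$, the last random layer ignores its input, because $a_0=0$. Then $\Delta=0$ after the forward pass, and (11) follows. For the other types we continue.

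*Backward pass.* For $l=j,\dots,1$, we turn the $l$-th random layer into a deterministic $(k_l-1)$-layer. Write again $k_l=k+1$. At this point the later layers are deterministic and, followed by $h$, form a function $F\in\mathcal F_{k-1}$. For $l=j$ this follows from the choice of $j$, and for $l<j$ from the preceding replacement. Discard the output blocks that $F$ does not use. At most $M_{k-1}$ blocks in $\mathbb R^d$ remain.

Suppose that a block $U'_r$ contains a coordinate $\nu$ with $W_{\nu\nu}>V_k$. The independent Gaussian term in (9) gives

$$\mathbb Eh(U_r')\le\frac{\int_{\mathbb R}e^{-t^4}\mathrm dt}{\tau_{k+1}\sqrt{2\pi V_k}}\le\frac1{\tau_{k+1}\sqrt{V_k}}.$$

Replace each such block by a fixed vector $y$ with $h(y)\le1/(\tau_{k+1}\sqrt{V_k})$. Since $F^\circ$ is $\Lambda_{k-1}$-Lipschitz, each of the two expectations in $\Delta$ changes by at most

$$2\Lambda_{k-1}M_{k-1}/(\tau_{k+1}\sqrt{V_k})=\varepsilon_{k+1}.$$

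The layer still has the form (9), with these blocks of the $c_i$ set to zero. Now $\sum_qP_{k+1}^2\operatorname{tr}W_q\le B_k$.

By Lemma 2.4 we may apply Lemma 2.5 with $w_q=P_{k+1}^2\operatorname{tr}W_q$ and $\kappa=\kappa_k$, conditionally on the input and on $G'$. Replacing the $\xi_q$ by the $\xi_q'$ changes each expectation by at most $\Lambda_{k-1}A_k^3B_k\kappa_k=\varepsilon_{k+1}$.

Delete the neurons with $\xi_q'=0$, and regard the Gaussian term as part of the bias. By (6) and Markov's inequality, the result has size at most $M_k$ outside an event of probability at most $\varepsilon_{k+1}$. On that event replace it by a constant layer. Constant layers are written with one neuron of coefficient zero. Finally, freeze the randomness of this layer. We obtain a $k$-layer, and $\Delta$ has decreased by at most $6\varepsilon_{k_l}$.

The two passes produce a chain of type $(k_1-1,\dots,k_j-1,k_{j+1},\dots,k_L)$ and decrease $\Delta$ by at most $10\sum_{l\le j}\varepsilon_{k_l}$. The induction hypothesis now gives (11).

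*Step 6. Proof of 2).* By Fubini's theorem it suffices to take $n=1$. In the first layer, the two vectors $A_{1i},b_{1i}$ then span at most two dimensions. So all arguments in (1) may be taken in $\mathbb R^d$. Identify the output with the first coordinate of $\mathbb R^d$. The network becomes an affine map followed by $L$ layers with profile $a$.

Let $x$ be uniform on $[0,2]$. We show by induction that the input of each layer is an affine image $\ell(Z)$ of an a.c. vector. This is clear for the first layer. If it holds for one layer, its output is an affine function of the values $a(\phi(Z))$, where $\phi$ runs over the distinct nonconstant functions among the $h\circ\ell_i$. These values form an a.c. vector by Step 4.

By Lemma 2.2, each argument $h(U_i)$ is therefore either constant or a.c. Absorb the constant neurons into the biases. If a whole layer disappears, the network is constant and (3) is trivial. For all remaining neurons, $a_k(h(U_i))\to a(h(U_i))$ a.e.

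Replace $a$ in the last layer by $a_{k_L}$ with $k_L$ large. Then replace it in the preceding layer by $a_{k_{L-1}}$ with $k_{L-1}>k_L$ large, and continue. At each step the later layers are already continuous, so dominated convergence makes the change in $\Delta$ arbitrarily small. Since $M_k\to\infty$, we can also meet the size bounds. The result is a chain, and (11) implies (3).

*Step 7. Proof of 3) and the rest of 1).* Networks of a given depth form a linear space invariant under affine changes of the input. Also, (3) passes to limits in measure.

Suppose that a nonconstant integrable function $u$ on a ball is a limit of networks $f_\nu$. On a smaller ball, a finite linear combination of small translates of $u$ is the limit of the same combinations of translates of $f_\nu$. Passing to $L^1$ limits, we see that a nonconstant mollification $u^*$ is a limit of networks on a smaller ball. Choose $y$ with $\nabla u^*(y)\ne0$ and an invertible matrix $A$ with $\langle\nabla u^*(y),Ax\rangle=x_1$. Then

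$$s^{-1}\big(u^*(y+sAx)-u^*(y)\big)\to x_1\qquad(s\to0)$$

uniformly on $C_0\cup C_1$. So the first coordinate function satisfies (3). This is impossible, because

$$\int_0^1e^{-t^4}\mathrm dt-\int_1^2e^{-t^4}\mathrm dt\ge\frac45-\frac1e>\frac13 .$$

Next let $K$ have positive measure. By the Lebesgue density theorem, after an affine change of variables $K$ fills at least $9/10$ of both $C_0$ and $C_1$. Suppose that networks converged in measure to $0$ on $K\cap C_0$ and to $2$ on $K\cap C_1$. The left side of (3) would then have lower limit at least $8/10-e^{-16}$, a contradiction. This proves 3).

Finally, suppose that $g$ agreed a.e. with a polynomial on an interval. Since $g(|x|)$ is itself a network, 3) would make it a.e. constant there. But $g(|Z_1|)$ is a.c. by Step 4. □

**Theorem 3.2** *Suppose that $K\subset\mathbb R^n$ is compact with positive measure, $d\ge2$, $0<p<1$, and $\Theta$ is concave and nondecreasing on $[0,\infty)$ with $\Theta(0)=0$. Let $\mathcal G$ be the set of Borel functions $g$, not a.e. equal to an even polynomial, for which $\Theta(|g|)$ is integrable on bounded intervals. The following are equivalent:*

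*1) $\lim_{t\to\infty}\Theta(t)/t>0$;*

*2) for every $g\in\mathcal G$, the RBF networks $\sum c_ig(\lambda_i\|x-b_i\|)$ approximate every function of $L^p(K)$ in the $L^p$ metric;*

*3) for every $g\in\mathcal G$, the set $\mathcal N_d(g)$ is dense in measure on $K$.*

**Proof** Under 1), concavity gives $\Theta(t)\ge ct$ with $c>0$, so Lemma 2.1 applies to every $g\in\mathcal G$. Since $L^1(K)$ embeds continuously and densely in $L^p(K)$, 2) follows. Clearly 2) implies 3). If 1) fails, Theorem 3.1 gives a member of $\mathcal G$ for which 3) fails. □

The identification theorem [5, Theorem 3.3] approximates an operator by sums of products of a functional of the input and an RBF neuron in the output variable. It does not extend to output exponents below 1, even if one allows arbitrary functionals and arbitrarily deep output networks.

**Theorem 3.3** *Let $g$ be as in Theorem 3.1, let $K_2$ be a closed ball, and let $0<p_2<1$. Suppose that $T:V\to L^1(K_2)$ is an operator and that $T(u_0)$ is not a.e. constant for some $u_0\in V$. Then there is $\delta>0$ such that*

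$$\sup_{u\in V}\int_{K_2}\Big|T(u)(y)-\sum_{i=1}^N\beta_i(u)f_i(y)\Big|^{p_2}\mathrm dy\ge\delta$$

*for all $N$ and $L$, all functionals $\beta_i$ on $V$, and all networks $f_i\in\mathcal N_d(g)$ of depth $L$.*

**Proof** The function $\sum\beta_i(u_0)f_i$ is a network of depth $L$. Convergence in $L^{p_2}$ implies convergence in measure, so part 3) of Theorem 3.1 applies. □
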